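\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cond}{Condition}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\title{Comparing Gaussian spectra by the Anderson--Darling statistic:\\ an exact $F$ law and a local spherical law for Hankel pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $F$ distribution of periodogram ratios is an approximation, and leakage can destroy it. We replace these ratios by the $m$ generalized eigenvalues of the two Hankel matrices formed from $2m-1$ observations of each series. Suppose that the series are independent, stationary and Gaussian, with a common spectral measure that has at least $m$ support points and is otherwise arbitrary. For circular complex series, the squared modulus of a randomly chosen eigenvalue is exactly $F(2,2)$, and the Anderson--Darling statistic has mean between $1/6$ and $2$. The eigenvalues also obey the spherical law on any cap whose area is of larger order than $(\log m)/m$. For real series, once each non-real eigenvalue is replaced by a Cauchy distribution, the exact law is $F(1,1)$ and the mean is at most $8$. The resulting conservative test detects proportional spectra at the parametric rate, uniformly in the spectrum. If at least one series is non-deterministic, we find the almost sure limit of the empirical distribution, and the test is consistent against every difference of spectral densities, with no smoothness assumption.
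\end{abstract}

\section{Introduction}

Whether two time series share a spectrum is a testing problem with an infinite-dimensional nuisance parameter, the common spectrum. Periodogram ratios are attractive because they promise to remove this parameter without estimating it.

The idea goes back at least to \cite{CD}. Zhang and Tu \cite{ZT18,ZT22} treat the ratios as a sample from $F(2,2)$ and apply a goodness-of-fit test. In \cite{ZT22} this is the Anderson--Darling (A-D) test \cite{AD}, with statistic
\begin{equation}
 \hat A_m=m\int_0^\infty\frac{(\hat F_m(x)-F(x))^2}{F(x)(1-F(x))}\,\dd F(x), \label{AD}
\end{equation}
where $\hat F_m$ is the empirical distribution function of $m$ ratios and $F$ is the reference distribution function. Their theory covers dependent, non-Gaussian linear processes. It requires Lipschitz spectral densities bounded away from zero, and it uses $o(T/\log T)$ ratios from $T$ observations. The rate-optimal Gaussian test of \cite{NKE} likewise requires smooth, bounded and positive densities.

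For the periodogram, some such condition is unavoidable. Strong spectral peaks leak into other frequencies \cite{Da}, and Section~\ref{sec:ex} shows that the size of the periodogram-ratio test over all Gaussian nulls can equal one. We ask whether there are other ratios, of order $T$ in number, for which the $F$ law and the usual scale of (\ref{AD}) survive for \emph{every} spectrum.

For independent Gaussian series the answer is yes. Periodogram ratios are the squared moduli of the generalized eigenvalues of two circulant data matrices. These matrices wrap the end of the record round to its beginning. We use Hankel matrices instead, which do not, and obtain three results. First, under the null the $F$ law holds exactly in the mean and $\E\hat A_m$ is bounded by an absolute constant. The only condition on the spectrum is that it has at least $m$ support points. Second, the law holds locally, down to sets containing slightly more than $\log m$ eigenvalues. Third, when at least one series is non-deterministic, the empirical distribution converges to a scale mixture of $F$ laws governed by the ratio of the spectral densities.

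These are also results on non-Hermitian random matrices. The spherical law for generalized eigenvalues is known for matrices with independent, identically distributed entries; see \cite{Kr,Bo} and, for finer results, \cite{CGX}. A Hankel matrix has only $2m-1$ distinct entries, and here they may be arbitrarily correlated. Pencils of two shifted Hankel matrices of a single signal are studied in \cite{Ba}. We know of no earlier local law for Hankel or Toeplitz pencils.

Several ingredients are classical. The exact mean comes from an invariance argument of the kind used in \cite{EKS,Kr}. Zeros are studied through their logarithmic potential and its Hermite expansion, as in \cite{ST}. We also use Carath\'eodory's representation of a Toeplitz matrix \cite{GS}, tensorization in the manner of \cite{ES}, and the Legendre expansion of (\ref{AD}) \cite{AD,DK}. The main step is inequality (\ref{key}). It compares the response of a Hankel determinant to a perturbation of any size with that of a product of independent Gaussian variables.

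Section~\ref{sec:main} gives the statistic and the main theorems, and Section~\ref{sec:ext} treats dependent series and time-varying spectra. Section~\ref{sec:ex} contains examples and Section~\ref{sec:con} concludes. The proofs are in the Appendix. We write $A^\tau$ for the transpose and $\|A\|$ for the operator norm. The letters $c$ and $C$ denote positive constants, absolute unless stated otherwise.

\section{Comparing time-invariant spectra}\label{sec:main}

\subsection{Model}

Let $\{x_{1,t}\}$ and $\{x_{2,t}\}$ be zero-mean stationary Gaussian series, observed at $t=0,\dots,2m-2$. In the \emph{real case} they take values in $\K=\mathbb R$. In the \emph{complex case} they take values in $\K=\mathbb C$ and are circular, that is, $\E x_{i,s}x_{i,t}=0$. A standard Gaussian variable $\xi$ is of the same type, with $\E|\xi|^2=1$. The spectral measures are defined by
\[
 \E\,x_{i,t+k}\overline{x_{i,t}}=\int_{(-\pi,\pi]}e^{\ii k\omega}\mu_i(\dd\omega),
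\]
and $f_i$ is the density of the absolutely continuous part of $\mu_i$ with respect to $\dd\omega/2\pi$. We test
\[
 H_0:\ \mu_1=\mu_2 .
\]

\begin{cond}\label{cond}{\rm
The two series are independent, and each $\mu_i$ has at least $m$ support points.}
\end{cond}

The support condition only ensures that the matrices below are invertible. The measures may have atoms, poles, gaps and singular continuous parts, and they may change with $m$.

\subsection{The test statistic}

Let $H_i=(x_{i,j+k})_{j,k=0}^{m-1}$, and let $\lambda_1,\dots,\lambda_m$ be the roots of
\begin{equation}
 \det(H_1-\lambda H_2)=0. \label{pencil}
\end{equation}
If the degree is less than $m$, the missing roots are put at $\infty$. Reversing the columns turns the $H_i$ into Toeplitz matrices and leaves the roots unchanged.

In the complex case put $\hat\nu_m=m^{-1}\sum_j\delta_{\lambda_j}$. In the real case put $\hat\nu_m=m^{-1}\sum_j\mathcal C_{\lambda_j}$. Here $\mathcal C_\lambda$ is the Cauchy distribution with location $\Re\lambda$ and scale $|\Im\lambda|$, and is the point mass $\delta_\lambda$ when $\lambda$ is real or infinite. In both cases $\hat\nu_m$ is a probability measure on $\widehat\K=\K\cup\{\infty\}$.

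We give $\widehat\K$ the chordal distance
\[
 \chi(t,s)=\frac{|t-s|}{\sqrt{(1+|t|^2)(1+|s|^2)}},
\]
which makes it a circle or a sphere. Its balls are arcs or caps. Its uniform distribution $\sigma$ is the law of the ratio of two independent standard Gaussian variables. Put
\[
 \hat F_m(x)=\hat\nu_m\{t:|t|^2\le x\},\qquad F(x)=\sigma\{t:|t|^2\le x\}.
\]
Thus $F(x)=x/(1+x)$ is the $F(2,2)$ distribution function in the complex case, and $F(x)=(2/\pi)\arctan\sqrt x$ is that of $F(1,1)$ in the real case. The statistic is (\ref{AD}) with these $\hat F_m$ and $F$. It needs no taper, bandwidth or partition, and it is unchanged when the two series are exchanged.

\subsection{Sampling distribution under the null}

\begin{thm}\label{thm1}{\rm
Suppose that Condition~\ref{cond} and $H_0$ hold. Then, for every $m\ge1$:
\begin{enumerate}
\item[(a)] $\E\hat\nu_m=\sigma$, so that $\E\hat F_m(x)=F(x)$ for all $x>0$;
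\item[(b)] in the real case, $\E\hat A_m\le8$;
\item[(c)] in the complex case, $1/6<\E\hat A_m<2$.
\end{enumerate}}
\end{thm}

For $m$ independent observations from $F$ one has $\E\hat A_m=1$. By (c), the complex roots fluctuate on the same scale as an independent sample, whatever the spectrum. The upper bound extends to small sets.

\begin{thm}\label{thm2}{\rm
Suppose that Condition~\ref{cond} and $H_0$ hold, and let $J$ be a ball with $\sigma(J)=p\in(0,1)$.
\begin{enumerate}
\item[(a)] In the real case, $\Var\,\hat\nu_m(J)\le 8p(1-p)/m$.
\item[(b)] In the complex case, $\Var\,\hat\nu_m(J)\le Cp\log(e/p)/m$. Moreover, if a real function $g\in L^2(\sigma)$ has components $g_l$ in the spherical harmonics of degree $l$, then
\begin{equation}
 \Var\int g\,\dd\hat\nu_m\le\frac3m\sum_{l\ge1}\big\{2+\log(l^2+l)\big\}\|g_l\|_{L^2(\sigma)}^2. \label{lin}
\end{equation}
\end{enumerate}}
\end{thm}

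Part (b) is a local spherical law. If $mp/\log m\to\infty$, the number of roots in $J$ divided by $mp$ tends to one in probability, uniformly over the spectra. The scale is optimal up to the logarithm, since a cap with $mp\to0$ is usually empty.

Let $\kappa=8$ in the real case and $\kappa=2$ in the complex case. For $0<\alpha<1$, we reject $H_0$ if
\begin{equation}
 \hat A_m>\kappa/\alpha. \label{test}
\end{equation}
By Theorem~\ref{thm1} and Markov's inequality, this test has level $\alpha$ under Condition~\ref{cond} at every sample size.

\subsection{Behaviour under alternatives}

\begin{thm}\label{thm3}{\rm
Suppose that the series are independent, that $\mu_1$ and $\mu_2$ are fixed, and that
\begin{equation}
 \int_{-\pi}^{\pi}\log\{f_1(\omega)+f_2(\omega)\}\,\dd\omega>-\infty. \label{szego}
\end{equation}
Let $\nu_\infty$ be the law of $\sqrt{f_1(\Omega)}\,\xi_1/\{\sqrt{f_2(\Omega)}\,\xi_2\}$, where $\Omega$ is uniform on $(-\pi,\pi]$, the $\xi_i$ are standard Gaussian, and all three are independent. Then, almost surely, $\hat\nu_m\to\nu_\infty$ weakly and
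\[
 \hat F_m(x)\to F_\infty(x)=\frac1{2\pi}\int_{-\pi}^\pi F\Big(x\,\frac{f_2(\omega)}{f_1(\omega)}\Big)\dd\omega,\qquad 0<x<\infty.
\]
If $f_1\ne f_2$ on a set of positive Lebesgue measure, then $\liminf\hat A_m/m>0$ almost surely, so the test (\ref{test}) is consistent.}
\end{thm}

Condition (\ref{szego}) holds as soon as one of the series has a positive one-step prediction error. The singular parts of the $\mu_i$ do not enter the limit. For proportional spectra, (\ref{szego}) is not needed.

\begin{thm}\label{thm4}{\rm
Suppose that Condition~\ref{cond} holds and $\mu_2=e^a\mu_1$ with $a\neq0$. Then
\[
 \Prob(\hat A_m\le\kappa/\alpha)\le\frac{C}{\alpha\,m\min(a^2,1)}.
\]}
\end{thm}

The rate $m^{-1/2}$ cannot be improved even if $\mu_1$ is known. Indeed, for $|a|\le1$ the Kullback--Leibler divergence from the null is at most $Cma^2$.

\section{An extension to dependent series and time-varying spectra}\label{sec:ext}

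\subsection{Model}

Divide the record into $B$ blocks. In block $k$ choose, for each series $i$, a window of $2m-1$ consecutive times. Assume that on this window series $i$ is a segment of a zero-mean stationary Gaussian series, whose spectral measure $\mu_i^{(k)}$ has at least $m$ support points. The spectra may jump between blocks, and the dependence between blocks is unrestricted.

Let $\varepsilon_k$ be the total variation distance between the joint law of the two windows of block $k$ and the product of its marginals, and put $\varepsilon=\sum_k\varepsilon_k$. For independent series the two windows may coincide, and $\varepsilon=0$. For dependent series we place them at opposite ends of the block. Then $\varepsilon_k$ is at most the absolute regularity coefficient of the bivariate process at the gap between the windows. This staggering in time plays the role of the staggering in frequency in \cite{ZT18,ZT22}.

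\subsection{The test statistic and its properties}

Let $\hat A_m^{(k)}$ be the statistic of block $k$, and let $\bar A=B^{-1}\sum_k\hat A_m^{(k)}$.

\begin{thm}\label{thm5}{\rm
In this model, if $\mu_1^{(k)}=\mu_2^{(k)}$ for all $k$, then $\Prob(\bar A>\kappa/\alpha)\le\alpha+\varepsilon$. Now let $m\to\infty$ with $B$ fixed and $\varepsilon\to0$. If in some block the two measures are fixed, satisfy (\ref{szego}), and have densities that differ on a set of positive measure, then $\Prob(\bar A>\kappa/\alpha)\to1$.}
\end{thm}

\section{Examples}\label{sec:ex}

Both examples are exact calculations; no simulations are reported.

\emph{Example 1 (line spectra).} In the complex case, let the common measure have exactly $m$ atoms, with arbitrary unknown positions and weights. Then $H_i=V\mathrm{diag}(\xi_{i,1},\dots,\xi_{i,m})V^\tau$, where $V$ is an invertible Vandermonde matrix with rescaled columns and the $\xi_{i,j}$ are independent standard Gaussian variables. The roots are $\xi_{1,j}/\xi_{2,j}$, so their squared moduli are an independent $F(2,2)$ sample. Thus $\hat A_m$ has exactly the classical A-D distribution, and the upper bound in Theorem~\ref{thm1}(c) is within a factor two of the best possible.

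\emph{Example 2 (leakage).} For $t=1,\dots,T$ let
\[
 x_{i,t}=\xi_i\cos\theta t+\xi_i'\sin\theta t+\theta^2\zeta_{i,t},
\]
with all the variables independent, real and standard Gaussian. Condition~\ref{cond} and $H_0$ hold for every $\theta>0$, although the conditions of \cite{ZT22} do not. Fix $T$ and let $\theta\to0$. At a Fourier frequency $\omega\in(0,\pi]$,
\[
 \theta^{-1}\Big|\sum_tx_{i,t}e^{\ii t\omega}\Big|\to\frac{T|\xi_i'|}{2\sin(\omega/2)}.
\]
The test of \cite{ZT22} uses $L-1$ ratios, at the Fourier frequencies nearest to $(l-1/2)\pi/L$ and $l\pi/L$. If $L\le T/4$, the second frequency is between one and five times the first. All the limiting ratios therefore lie in $[r,25r]$, where $r=(\xi_1'/\xi_2')^2$.

Such an interval has $F(2,2)$ probability at most $2/3$. If $p_1$ and $p_2$ are the probabilities to its left and right, the limiting A-D statistic is at least $(L-1)(p_1^2+p_2^2)/2\ge(L-1)/36$. Once this exceeds the critical value, the supremum of the null rejection probability is one. The test (\ref{test}) has level $\alpha$ for every $\theta$.

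\section{Conclusion}\label{sec:con}

For two independent Gaussian series, passing from circulant to Hankel matrices makes the $F$ law exact in the mean. It also keeps the A-D statistic bounded in probability over all spectra with at least $m$ support points. We close with three remarks.

1. \emph{Calibration.} The critical value $\kappa/\alpha$ is conservative. If the series are independent with the same zero-mean Gaussian law, their joint law is unchanged when they are mixed by a $2\times2$ orthogonal matrix (unitary in the complex case). Comparing $\hat A_m$ with its values after uniformly random mixing gives a valid $p$-value. Our power results concern (\ref{test}) only.

2. \emph{Other matrices.} Let $H_1,H_2$ be independent copies of any almost surely invertible, zero-mean Gaussian matrix (real or circular complex) with independent rows. This includes every variance profile with that invertibility, and band matrices of any width. The determinant is linear in each row, so the proof of (\ref{key}), with rows in place of coordinates, gives $D=m$. Hence Theorems~\ref{thm1}(a) and \ref{thm2} hold for these pencils, and $\E\hat A_m\le1$, with equality for diagonal matrices.

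3. \emph{What is not proved.} We do not obtain a limit distribution for $\hat A_m$, and the proofs use Gaussianity throughout. Our theorems therefore do not contain those of \cite{ZT22}. We also do not know whether the bound $2$ in Theorem~\ref{thm1}(c) can be lowered to $1$.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix. Proofs}

For $y=(y_0,\dots,y_{2m-2})$ write $H(y)=(y_{j+k})_{j,k=0}^{m-1}$. For a standard Gaussian vector $W$ and $0\le\rho<1$, put $W_\rho=\rho W+\sqrt{1-\rho^2}\,W'$, where $W'$ is an independent copy of $W$. For a scalar standard Gaussian $\xi$ put
\[
 r(\rho)=\E(\log|\xi|-\log|\xi_\rho|)^2 .
\]
The theorems rest on two lemmas, which are proved in Appendix~A.3.

\begin{lem}\label{lem1}{\rm
Let $y$ be a zero-mean stationary Gaussian series whose spectral measure has at least $m$ support points. Then $(y_0,\dots,y_{2m-2})$ has the law of $\Phi W$, where $\Phi$ is a fixed matrix and $W$ is a standard Gaussian vector. The dimension $N$ of $W$ is at most $2m$ in the real case and at most $2m-1$ in the complex case. The polynomial $P(W)=\det H(\Phi W)$ is nonzero and homogeneous of degree $m$, and $L=\log|P|$ satisfies
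\begin{equation}
 \E\{L(W)-L(W_\rho)\}^2\le D\,r(\rho),\qquad0\le\rho<1, \label{key}
\end{equation}
with $D=8m$ in the real case and $D=2m-1$ in the complex case. Moreover,
\begin{equation}
 \E e^{s(L-\E L)}\le e^{Cms^2},\qquad|s|\le1/4. \label{mgf}
\end{equation}}
\end{lem}

\begin{lem}\label{lem2}{\rm
Let $c_m=\E\log|\det H(\zeta)|$ for standard Gaussian white noise $\zeta$. Let $y$ be a zero-mean stationary Gaussian series whose spectral measure has absolutely continuous density $f$, with $\int\log f>-\infty$. Then, almost surely,
\[
 \frac{\log|\det H(y)|-c_m}{m}\to\frac1{4\pi}\int_{-\pi}^\pi\log f(\omega)\,\dd\omega.
\]}
\end{lem}

\subsection*{A.1. Proof of Theorems~\ref{thm1} and \ref{thm2}}

\textbf{The potential.} For a probability measure $\nu$ on $\widehat\K$ put $U^\nu(t)=\int\log\chi(t,s)\,\nu(\dd s)$. For $t\in\K$ put
\[
 u(t)=\log|\det(H_1-tH_2)|-\frac m2\log(1+|t|^2).
\]
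Factorizing the determinant gives
\begin{equation}
 u=\text{constant}+mU^{\hat\nu_m}, \label{pot}
\end{equation}
with a random constant. In the real case this uses the Poisson formula $\log|t-\lambda|=\int\log|t-s|\,\mathcal C_\lambda(\dd s)$ for real $t$.

In the real case, writing $t=\tan(\phi/2)$ and $s=\tan(\phi'/2)$, we have
\begin{equation}
 \log\chi(t,s)=-\log2-\sum_{l\ge1}l^{-1}\cos l(\phi-\phi'). \label{four}
\end{equation}
In the complex case, let $P_l$ be the Legendre polynomial and $g$ a spherical harmonic of degree $l$. The Funk--Hecke formula states that, for integrable $k$,
\begin{equation}
 \int k\big(1-\chi^2(t,s)\big)g(t)\,\sigma(\dd t)=g(s)\int_0^1k(z)P_l(2z-1)\,\dd z. \label{FH}
\end{equation}
For $k(z)=\log(1-z)$ and $l\ge1$ the last integral is $-1/(l^2+l)$. In both cases, therefore, $U^\nu$ modulo constants determines $\nu$.

Under $H_0$, Lemma~\ref{lem1} lets us write
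\[
 u(t)=L\Big(\frac{W-tW'}{\sqrt{1+|t|^2}}\Big).
\]
The function $L$ is unchanged when its argument is multiplied by a scalar of modulus one. Hence $(u(t),u(s))$ has the law of $(L(W),L(W_\rho))$, with $\rho^2=1-\chi^2(t,s)$.

Mixing $(W,W')$ by a $2\times2$ orthogonal or unitary matrix preserves its law and composes $u$ with an isometry of $\widehat\K$. All rotations arise in this way. By (\ref{pot}), the law of $\hat\nu_m$ is rotation invariant. Its mean is therefore $\sigma$, which proves Theorem~\ref{thm1}(a).

\textbf{The real case.} By taking complements we may assume $p\le1/2$. Regard $u$ and $\hat\nu_m$ as defined on the circle of angles $\phi$, and put $\delta=2\pi p$ and $n_l=\int e^{-\ii l\phi}\hat\nu_m(\dd\phi)$. For $l\ne0$, the $l$th Fourier coefficient of $u$ is $-mn_l/(2|l|)$, by (\ref{pot}) and (\ref{four}). That of $\phi\mapsto\hat\nu_m([\phi,\phi+\delta])$ is $n_l(e^{\ii l\delta}-1)/(2\pi\ii l)$. Parseval's identity gives
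\[
 \int_0^{2\pi}\{\hat\nu_m([\phi,\phi+\delta])-p\}^2\dd\phi=\frac1{\pi^2m^2}\int_0^{2\pi}\{u(\phi+\delta)-u(\phi)\}^2\dd\phi .
\]
Taking expectations and using rotation invariance,
\begin{equation}
 \Var\,\hat\nu_m(J)=\frac{\E\{L(W)-L(W_\rho)\}^2}{\pi^2m^2},\qquad\rho=\cos\pi p. \label{arc}
\end{equation}
For $m=1$ the measure $\hat\nu_m$ is a uniformly placed point mass, so (\ref{arc}) shows that $r(\cos\pi p)=\pi^2p(1-p)$. Now (\ref{key}) and (\ref{arc}) give Theorem~\ref{thm2}(a). The set $\{|t|^2\le x\}$ is an arc of measure $F(x)$, so Theorem~\ref{thm1}(b) follows from (\ref{AD}).

\textbf{The complex case.} The function $2L$ is even, so its Hermite expansion has only components of even order. Let $a_k\ge0$ be the squared norm of the component of order $2k$. Then
\[
 \mathrm{Cov}\{2L(W),2L(W_\rho)\}=\sum_{k\ge1}a_k\rho^{2k}.
\]
For the function $\log|\xi|^2$ the corresponding coefficients are $k^{-2}$. This follows from the Laguerre expansion $\log x=\text{constant}-\sum_{k\ge1}\mathcal L_k(x)/k$. Thus (\ref{key}) reads
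\begin{equation}
 \sum_{k\ge1}a_k(1-z^k)\le D\sum_{k\ge1}k^{-2}(1-z^k),\qquad0\le z\le1. \label{bern}
\end{equation}

Let $g$ be a real harmonic of degree $l\ge1$ and norm one, and put $\Lambda=l^2+l$. By (\ref{pot}) and (\ref{FH}), $m\int g\,\dd\hat\nu_m=-\Lambda\int2ug\,\dd\sigma$. A second use of (\ref{FH}) shows that this variable has mean zero and variance
\begin{equation}
 V_l=\Lambda^2\sum_{k\ge1}a_kb_{kl},\qquad b_{kl}=\int_0^1z^kP_l(2z-1)\,\dd z. \label{Vl}
\end{equation}
It also shows that harmonics of different degrees give uncorrelated variables. By Rodrigues' formula, $b_{kl}=0$ for $k<l$, while for $k\ge l$
\begin{equation}
 b_{kl}=\frac{(k!)^2}{(2k+1)!}\binom{2k+1}{k-l}=\frac1{k+1}\prod_{j=1}^l\frac{k+1-j}{k+1+j}. \label{bkl}
\end{equation}

\emph{Proof of Theorem~\ref{thm1}(c).} Put $Y_l(q)=\sqrt{2l+1}\,P_l(2q-1)$. The functions $\{q(1-q)/(l^2+l)\}^{1/2}Y_l'(q)$, $l\ge1$, form an orthonormal basis of $L^2(0,1)$. Substituting $q=F(x)$ in (\ref{AD}), Parseval's identity and integration by parts give
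\[
 \hat A_m=m\sum_{l\ge1}\frac1{l^2+l}\Big\{\int Y_l\big(F(|t|^2)\big)\,\hat\nu_m(\dd t)\Big\}^2 .
\]
The function $Y_l(F(|t|^2))$ is a spherical harmonic of degree $l$ and norm one. Hence
\[
 \E\hat A_m=\frac1m\sum_{k\ge1}a_kw_k,\qquad w_k=\sum_{l=0}^k(l^2+l)b_{kl}.
\]
Since $l^2+l=(l+1/2)^2-1/4$, the variance of the symmetric binomial distribution gives $\sum_{l=0}^k(l^2+l)\binom{2k+1}{k-l}=4^kk/2$. With $Q(z)=z(1-z)^{-1/2}$, it follows that
\[
 w_k=\frac k2\,\frac{4^k(k!)^2}{(2k+1)!}=\frac k4\int_0^1\frac{z^k\,\dd z}{\sqrt{1-z}}=\frac14\int_0^1(1-z^k)\,\dd Q(z).
\]
The function $Q$ is increasing, so we may integrate (\ref{bern}) against $\dd Q$. This gives
\[
 \E\hat A_m\le\frac Dm\sum_{k\ge1}\frac{w_k}{k^2}=\frac D{4m}\int_0^1\frac{-\log(1-z)}{\sqrt{1-z}}\,\dd z=\frac Dm<2 .
\]

For the lower bound, homogeneity shows that $2L(W)$ is $m\log\|W\|^2$ plus a function of $W/\|W\|$, which is independent of $\|W\|$. The variable $\|W\|^2$ is gamma distributed with variance $N$, and its covariance with its own logarithm is one. As $\|W\|^2-N$ is a Hermite polynomial of order two, $a_1\ge m^2/N$. Since $w_1=1/3$, we get $\E\hat A_m\ge m/(3N)>1/6$.

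\emph{Proof of Theorem~\ref{thm2}(b).} Put $v=\Lambda/(k+1)$. The inequality $(1-x)/(1+x)\le e^{-2x}$ and (\ref{bkl}) give $\Lambda^2b_{kl}\le\Lambda ve^{-v}$. Also,
\[
 1-e^{-k/\Lambda}\ge1-e^{-1/(2v)}\ge\frac1{1+2v},\qquad v(1+2v)e^{-v}\le\frac1e+\frac8{e^2}<\frac32 .
\]
Therefore $\Lambda^2b_{kl}\le\frac32\Lambda(1-e^{-k/\Lambda})$. By (\ref{Vl}), and (\ref{bern}) with $z=e^{-1/\Lambda}$,
\[
 V_l\le\frac32D\sum_{k\ge1}\frac{\min(k,\Lambda)}{k^2}\le3m(2+\log\Lambda).
\]
This proves (\ref{lin}) for finite sums of harmonics. It extends to $L^2(\sigma)$ because $\E(\int g\,\dd\hat\nu_m)^2\le\int g^2\dd\sigma$.

Now let $g$ be the indicator of $J$. We may assume that $p\le1/2$ and $J=\{F(|t|^2)\le p\}$. Then $\sum_l\|g_l\|^2\le p$, and
\[
 \|g_l\|^2=\frac{\{P_{l+1}(2p-1)-P_{l-1}(2p-1)\}^2}{4(2l+1)}\le\frac C{l^2\sqrt p},\qquad l\ge2.
\]
Here we used the bound $P_l(\cos\theta)^2\le1/(l\sin\theta)$ \cite[Theorem~7.3.3]{Sz}. In (\ref{lin}), use the first estimate for $l\le p^{-2}$ and the second for $l>p^{-2}$. The result is $Cp\log(e/p)/m$. \hfill$\Box$

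\subsection*{A.2. Proof of Theorems~\ref{thm3}, \ref{thm4} and \ref{thm5}}

\textbf{Proof of Theorem~\ref{thm3}.} For $t\in\K\setminus\{0\}$, the series $x_1-tx_2$ is stationary and Gaussian, with absolutely continuous density $f_1+|t|^2f_2$. The logarithm of this density is integrable by (\ref{szego}). In particular, the determinant in (\ref{pencil}) almost surely does not vanish identically. By Lemma~\ref{lem2} and Fubini's theorem, almost surely,
\[
 \frac{u(t)-c_m}m\to u_\infty(t)=\frac1{4\pi}\int_{-\pi}^\pi\log\frac{f_1+|t|^2f_2}{1+|t|^2}\,\dd\omega\quad\text{for $\sigma$-almost every }t.
\]
For fixed $\omega$,
\[
 \E\log|\sqrt{f_1}\,\xi_1-t\sqrt{f_2}\,\xi_2|=\tfrac12\log(f_1+|t|^2f_2)+\E\log|\xi_1|.
\]
Hence $u_\infty-U^{\nu_\infty}$ is constant.

Suppose that $\hat\nu_m\to\nu$ weakly along a subsequence. Truncating the logarithmic kernel shows that $U^{\hat\nu_m}\to U^\nu$ in $L^1(\sigma)$, and so almost everywhere along a further subsequence. By (\ref{pot}), $U^\nu-U^{\nu_\infty}$ is almost everywhere constant, whence $\nu=\nu_\infty$. As $\widehat\K$ is compact, $\hat\nu_m\to\nu_\infty$. The function $F_\infty$ is continuous on $(0,\infty)$, so $\hat F_m\to F_\infty$ there.

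By Fatou's lemma, $\liminf\hat A_m/m>0$ unless $F_\infty=F$. Suppose that $F_\infty=F$, and put $Z=\log|\xi_1/\xi_2|^2$. Then $h=\log\{f_1(\Omega)/f_2(\Omega)\}$ is almost surely finite, and $h+Z$ has the law of $Z$. So the characteristic function of $h$ equals one near the origin, which forces $h=0$ almost surely. \hfill$\Box$

\textbf{Proof of Theorem~\ref{thm4}.} Rescaling $x_2$ rescales the roots. Thus $\hat F_m(x)=\hat F_m^0(e^ax)$, where $\hat F_m^0$ is computed from a pair satisfying $H_0$. Take norms in $L^2(\dd F)$, and put $\Delta=\|F(e^a\cdot)-F\|$. The function $F$ has a positive continuous density on $(0,\infty)$, so $\Delta\ge c\min(|a|,1)$.

By Theorems~\ref{thm1}(a) and \ref{thm2}, the error $Z=\|\hat F_m-F(e^a\cdot)\|$ satisfies $\E Z^2\le C/m$. If $Z\le\Delta/2$, then $\hat A_m\ge4m\|\hat F_m-F\|^2\ge m\Delta^2$. So when $m\Delta^2>\kappa/\alpha$, the probability in question is at most $\Prob(Z>\Delta/2)\le C/(m\Delta^2)$. Otherwise the asserted bound exceeds one for a suitable $C$. \hfill$\Box$

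\textbf{Proof of Theorem~\ref{thm5}.} Enlarge the probability space and couple the two windows of each block $k$ with an independent pair having the same marginals, with equality outside an event of probability $\varepsilon_k$. For the coupled data, Theorem~\ref{thm1} gives $\E\bar A\le\kappa$ under the null, and Markov's inequality proves the first claim. The second follows from $\bar A\ge\hat A_m^{(k)}/B$ and Theorem~\ref{thm3}. \hfill$\Box$

\subsection*{A.3. Technical details}

\textbf{A comparison in one variable.} For $z\in\mathbb C$ and $0\le\rho<1$ put $R_z=\log|\xi-z|-\log|\xi_\rho-z|$. We claim that
\begin{equation}
 \Prob(|R_z|>x)\le\Prob(|R_0|>x),\qquad x\ge0. \label{dom}
\end{equation}
In the real case $|R_z|\le|R_{\Re z}|$, so we may assume $z\in\K$. The variables $X=(\xi+\xi_\rho)/2-z$ and $Y=(\xi-\xi_\rho)/2$ are independent, with variances $(1+\rho)/2$ and $(1-\rho)/2$. Since $R_z=\log|(X+Y)/(X-Y)|$,
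\[
 \tanh R_z=\frac{2\Re(X\overline Y)}{|X|^2+|Y|^2}=\frac{\cos\Theta}{\cosh\log|X/Y|},\qquad\Theta=\arg(X\overline Y).
\]
In the real case $|\cos\Theta|=1$. In the complex case $\Theta$ is uniform and independent of $|X/Y|$. It therefore suffices to show that $\Prob(|\log|X/Y||\le x)$ is largest at $z=0$.

Define $S\in(0,1)$ by
\[
 \frac S{1-S}=\frac{1-\rho}{1+\rho}\,\frac{|X|^2}{|Y|^2}.
\]
As $\rho\ge0$, the event $|\log|X/Y||\le x$ has the form $s_1\le S\le s_2$ with $s_1+s_2\le1$. Let $\gamma=1/2$ in the real case and $\gamma=1$ in the complex case. For $z=0$ the law of $S$ is $\mathrm{Beta}(\gamma,\gamma)$; write $\E_0$ for expectation under this law. For general $z$, the Poisson representation of the noncentral chi-squared distribution shows that the law of $S$ is a mixture of the laws $\mathrm{Beta}(\gamma+k,\gamma)$, $k\ge0$. These have densities $s^k/\E_0S^k$ with respect to $\mathrm{Beta}(\gamma,\gamma)$.

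It remains to check that $\E_0(S^k\mid s_1\le S\le s_2)\le\E_0S^k$. We have
\begin{align*}
 \E_0(S^k\mid s_1\le S\le s_2)&\le\E_0(S^k\mid s_1\le S\le1-s_1)\\
 &=\E_0\Big(\frac{S^k+(1-S)^k}2\,\Big|\,|S-\tfrac12|\le\tfrac12-s_1\Big)\le\E_0S^k .
\end{align*}
The first step holds because $s^k$ is nondecreasing. The last holds because $s^k+(1-s)^k$ is nondecreasing in $|s-1/2|$. This proves (\ref{dom}).

\textbf{Proof of Lemma~\ref{lem1}.} Put $n=2m-1$. Carath\'eodory's theorem states that a nonnegative definite $n\times n$ Toeplitz matrix is the covariance matrix of a spectral measure with at most $n$ atoms \cite[Chapter~4]{GS}. In the complex case we may thus take
\[
 y_t=\sum_{j\le n}\sqrt{q_j}\,W_je^{\ii t\omega_j},\qquad 0\le t<n .
\]
The Hankel matrix of $(e^{\ii t\omega})_t$ is $v_\omega v_\omega^\tau$, where $v_\omega=(e^{\ii j\omega})_{j=0}^{m-1}$. It has rank one, so $P$ has degree $d_j\le1$ in $W_j$.

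In the real case, Gauss quadrature for the image of the spectral measure under $\omega\mapsto\cos\omega$ gives at most $m$ nodes with positive weights, exact for polynomials of degree $2m-1$ \cite[Section~3.4]{Sz}. We may thus take
\[
 y_t=\sum_{j\le m}\sqrt{q_j}\,(W_{2j-1}\cos t\omega_j+W_{2j}\sin t\omega_j),\qquad 0\le t<n.
\]
Each coordinate now multiplies a Hankel matrix of rank at most two, so $d_j\le2$. In both cases $\sum_jd_j^2\le D$.

The covariance matrix of $m$ consecutive observations is nonsingular. Hence the representing measure has at least $m$ distinct atoms on the circle, counting $\pm\omega_j$ in the real case. For a suitable complex value of $W$, the matrix $H(\Phi W)$ equals the sum of $v_\omega v_\omega^\tau$ over $m$ of these atoms. Its determinant is the square of a nonzero Vandermonde determinant. So $P\not\equiv0$, and $L$ has moments of all orders.

Let $W^{(j)}$ be $W$ with its $j$th coordinate replaced by that of $W_\rho$, and put $\Delta_j=L(W)-L(W^{(j)})$. Condition on the other coordinates and factorize $P$ in $W_j$. Then $\Delta_j$ is a sum of at most $d_j$ variables of the form $R_z$. By (\ref{dom}), $\E\Delta_j^2\le d_j^2\,r(\rho)$.

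Let $T_j$ be the Ornstein--Uhlenbeck operator with parameter $\rho$ acting on the $j$th coordinate. The $T_j$ are commuting self-adjoint operators with spectra in $[0,1]$. Hence $I-\prod_jT_j\le\sum_j(I-T_j)$, and
\[
 \E\{L(W)-L(W_\rho)\}^2=2\Big\langle L,\Big(I-\prod_jT_j\Big)L\Big\rangle\le\sum_j2\langle L,(I-T_j)L\rangle=\sum_j\E\Delta_j^2 .
\]
This proves (\ref{key}).

For (\ref{mgf}) take $\rho=0$. Given the other coordinates, $\Delta_j$ is symmetric. Convexity and (\ref{dom}) then bound its conditional moment generating function by $\E\cosh(2sR_0)$. This is at most $e^{Cs^2}$ for $|s|\le1/4$, since $R_0$ has exponential moments of every order less than one. The $j$th martingale difference of $L$ is $\E(\Delta_j\mid W_1,\dots,W_j)$. By Jensen's inequality it obeys the same bound given $W_1,\dots,W_{j-1}$. Multiplying these $N\le2m$ bounds gives (\ref{mgf}). \hfill$\Box$

\textbf{A bound on the inverse.} Let $m\ge2$, and let $y$ be a stationary Gaussian vector with covariance matrix at least $\eta I$, where $\eta>0$. We claim that
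\begin{equation}
 \E\log(1+\|H(y)^{-1}\|)\le C_\eta\log m. \label{inv}
\end{equation}
Write $\ell(y)=\log\det H(y)$, whose derivatives are rational functions of $y$. For a real unit vector $e$ we can write $y=y'+\sqrt{\eta/2}\,Ze$, with $Z$ real standard Gaussian and independent of $y'$. Given $y'$, the determinant is a polynomial in $Z$ with at most $m$ roots $z_j$. Hence
\[
 \partial_e^2\ell=-\frac2\eta\sum_j(Z-z_j)^{-2}.
\]
Since $\sup_z\E|Z-z|^{-1/2}<\infty$, we get $\E|\partial_e^2\ell|^{1/4}\le C_\eta m$. By polarization, $M=\max_{s,t}|\partial_s\partial_t\ell|$ satisfies $\E M^{1/4}\le C_\eta m^3$.

Differentiate $\ell$ in the complex directions $(e^{\ii t\theta})_t$ and $(e^{\ii t\phi})_t$. As $H=H(y)$ is symmetric,
\[
 \sum_{s,t}e^{\ii s\theta+\ii t\phi}\,\partial_s\partial_t\ell=-\mathrm{tr}\big(H^{-1}v_\theta v_\theta^\tau H^{-1}v_\phi v_\phi^\tau\big)=-\big(v_\theta^\tau H^{-1}v_\phi\big)^2 .
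\]
Thus $|v_\theta^\tau H^{-1}v_\phi|\le2m\sqrt M$ for all $\theta$ and $\phi$. The entries of $H^{-1}$ are the Fourier coefficients of this function, so $\|H^{-1}\|\le2m^2\sqrt M$. Jensen's inequality gives (\ref{inv}).

\textbf{Proof of Lemma~\ref{lem2}.} Write $L(y)=\log|\det H(y)|$. By (\ref{mgf}) and the Borel--Cantelli lemma, $\{L(y)-\E L(y)\}/m\to0$ almost surely. It remains to find the limit of the mean.

Let $s_d$ be the mean squared error of the best linear prediction of $y$ from $d$ past values. We use two standard facts \cite{GS}. First, by the Szeg\H{o}--Kolmogorov theorem,
\[
 s_d\downarrow s_\infty=\exp\Big(\frac1{2\pi}\int_{-\pi}^\pi\log f\,\dd\omega\Big)>0.
\]
Second, there is a stationary Gaussian autoregression $\tilde y$ of order $d$ with the same autocovariances as $y$ up to lag $d$. Its innovations $\epsilon_t=\sum_{j=0}^d\varphi_j\tilde y_{t-j}$, where $\varphi_0=1$, have variance $s_d$. The polynomial $\sum_j\varphi_jz^j$ has no zeros in $|z|\le1$.

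Let $\Sigma$ and $\tilde\Sigma$ be the covariance matrices of $n=2m-1$ consecutive values of $y$ and $\tilde y$. The matrix $\tilde\Sigma^{-1}$ vanishes outside the band of width $d$ on which $\Sigma$ and $\tilde\Sigma$ agree. Hence $\mathrm{tr}(\tilde\Sigma^{-1}\Sigma)=n$. The Kullback--Leibler divergence of the law of $y$ from that of $\tilde y$ is therefore at most
\[
 \log\frac{\det\tilde\Sigma}{\det\Sigma}=\sum_{k=d}^{n-1}\log\frac{s_d}{s_k}\le2m\log\frac{s_d}{s_\infty}.
\]
For probability measures $Q$ and $Q_0$, the Donsker--Varadhan inequality states that $\int\psi\,\dd Q\le\mathrm{KL}(Q,Q_0)+\log\int e^\psi\dd Q_0$. Apply it with $\psi=\pm s\{L-\E L(\tilde y)\}$, and use (\ref{mgf}) for $\tilde y$. This gives
\begin{equation}
 \frac{|\E L(y)-\E L(\tilde y)|}m\le\frac2s\log\frac{s_d}{s_\infty}+Cs,\qquad0<s\le1/4. \label{DV}
\end{equation}

We now compare $\tilde y$ with its innovations. Constants in this step depend on $d$ and on the law of $y$, but not on $m$. Let $G$ be the upper triangular matrix with entries $G_{jk}=\varphi_{k-j}$ for $0\le k-j\le d$ and zero elsewhere. Then $\det G=1$. Also $\|G^{-1}\|\le C$, because $1/\sum_j\varphi_jz^j$ has summable Taylor coefficients. Furthermore,
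\[
 H(\tilde y)G=H(\epsilon)+R,
\]
where $R$ vanishes outside its first $d$ columns and $\E\|R\|^2\le Cm$. Since $R$ has rank at most $d$,
\[
 |L(\tilde y)-L(\epsilon)|\le d\log\big\{1+C\|R\|\big(\|H(\tilde y)^{-1}\|+\|H(\epsilon)^{-1}\|\big)\big\}.
\]
Both $\tilde y$ and $\epsilon$ have spectral densities bounded away from zero. By (\ref{inv}), the expectation of the right-hand side is $O(\log m)$. As $\E L(\epsilon)=c_m+(m/2)\log s_d$, we obtain
\[
 \frac{\E L(\tilde y)-c_m}{m}\to\frac12\log s_d .
\]
Combine this with (\ref{DV}), and let $m\to\infty$, then $d\to\infty$, and then $s\to0$. It follows that $\{\E L(y)-c_m\}/m\to\frac12\log s_\infty$, which completes the proof. \hfill$\Box$

\end{document}
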